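\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\icx}{\le_{icx}}
\newcommand{\fb}{f_{\bullet}}
\newcommand{\fbb}{f_{\bullet\bullet}}
\newcommand{\tb}{\tilde\beta}
\newcommand{\td}{\tilde\delta}

\begin{document}
\title{\bf Increasing Convex Ordering of Normal Vectors: Exact Criteria for Exchangeable Laws and for Bivariate Laws with Nonpositive Correlation}
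\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract} For normal vectors with ordered means, a positive semidefinite covariance difference is sufficient for the increasing convex order, and a copositive one is necessary. We close the gap between these conditions in three settings. Two exchangeable normal vectors, of any dimension, are ordered if and only if their means, marginal variances, variances of the sums and expected maxima are ordered. For nonsingular bivariate normal vectors with arbitrary means and variances, maxima of two increasing affine functions decide the order, provided the dominating vector has nonpositive correlation. This test is insufficient for every positive value of that correlation. Finally, with no condition on the sign of the correlation, we characterize the continuously differentiable curves of nonsingular bivariate normal laws that increase in the order.

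\section{Introduction}

Most integral stochastic orders between two normal vectors can be read off from their parameters. Scarsini (1998) and M\"uller (2001) obtained such criteria for the convex order, and M\"uller (2001) also for the usual, supermodular and directionally convex orders. Arlotto and Scarsini (2009) treated general Hessian orders. Pan et al. (2016) and Yin (2019) carried this theory over to elliptical distributions.

The increasing convex order is an exception. For $\bX\sim N_n(\bmu^x,\bS^x)$ and $\bY\sim N_n(\bmu^y,\bS^y)$ with $\bmu^x\le\bmu^y$, M\"uller (2001) proved that positive semidefiniteness of $\bS^y-\bS^x$ implies $\bX\icx\bY$, which in turn implies copositivity of $\bS^y-\bS^x$. These implications have been extended to larger families by Pan et al. (2016) and Pu et al. (2021). Yin (2019, Remark 3.1) stressed that an exact criterion is missing already in the normal case, and gave one under a hypothesis which makes the two matrix conditions coincide. More recent exact results concern vectors with equal means. Jourdain and Pag\`es (2024) and Gu\'eant (2026) study the convex order for Gaussian mixtures. Whitmeyer and Zhao (2026) characterize, for normal vectors with equal means, the weaker order generated by the functions $\max\{0,\max_i(\alpha_i+\lambda_ix_i)\}$ with $\lambda_i\ge0$.

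The difficulty is visible in the identity
\begin{equation}\label{id}
\frac{d}{du}Ef(\bX_u)=E\Big[\dot\bmu^{\top}\nabla f(\bX_u)+\tfrac12{\rm tr}\{\dot\bS\,\bH_f(\bX_u)\}\Big],
\qquad \bX_u\sim N_n(\bmu(u),\bS(u)),
\end{equation}
where $\bH_f$ is the Hessian; see Houdr\'e et al. (1998), M\"uller (2001) and, for an elliptical version, Yin (2019). The classical criteria make both terms nonnegative at every point. If $\bS^y-\bS^x$ is not positive semidefinite, the second term is negative for some increasing convex $f$, and the first can compensate only on average. One has to find the exact rate at which an increase of the mean pays for an increase of correlation. To our knowledge, this rate has not been determined for any nonsingular pair with an indefinite covariance difference.

We determine it for all exchangeable normal vectors (Theorem \ref{thm1}). For example, take unit variances and correlations $\rho_x<\rho_y$. Then $\bX\icx\bY$ if and only if
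$$\mu_y-\mu_x\ge\big(\sqrt{1-\rho_x}-\sqrt{1-\rho_y}\,\big)\,E\max(Z_1,\dots,Z_n),$$
where the $Z_i$ are independent standard normal variables. We also determine it for all nonsingular bivariate pairs with ${\rm Cov}(Y_1,Y_2)\le0$, and show that our criterion extends to no positive covariance (Theorem \ref{thm2}). For smooth curves of nonsingular bivariate normal laws the sign restriction disappears (Theorem \ref{thm3}). We do not characterize the order for general pairs: non-exchangeable pairs remain open when $n\ge3$, and when $n=2$ with ${\rm Cov}(Y_1,Y_2)>0$.

The three proofs use one device. We disintegrate the normal law along curves on which an extremal test function is affine. Integrating by parts along each curve turns the integrand in \eqref{id} into a nonnegative quadratic form in the Hessian plus a nonnegative combination of first derivatives.

Section 2 sets up these tools, Section 3 contains the three criteria, and Section 4 draws some consequences. Two computations are deferred to the appendices.

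\section{Preliminaries}

Inequalities between vectors are componentwise, $\one$ is the vector of ones, and a prime denotes a derivative. A symmetric matrix $\mathbf D$ is copositive if $\ba^\top\mathbf D\ba\ge0$ for all $\ba\ge\mathbf 0$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letter $G$ denotes a standard normal variable independent of everything else.

\subsection{The increasing convex order}

For integrable vectors, $\bX\icx\bY$ means that $Ef(\bX)\le Ef(\bY)$ for all increasing convex $f:\R^n\to\R$. Such an $f$ is an increasing limit of maxima of finitely many increasing affine functions, and each maximum is a uniform limit of its mollifications. It is therefore enough to test the class $\mathcal F$ of increasing convex $C^2$ functions with bounded first and second derivatives. The order is preserved by mixtures, by positive rescalings of the coordinates, and by adding the same independent vector to both sides.

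For $f\in\mathcal F$ we write $f_i$ and $f_{ij}$ for the partial derivatives, and we put $\fb=\sum_if_i$ and $\fbb=\sum_{i,j}f_{ij}$. We shall often use the heat equation
$$\frac{d}{dq}Ef(\bx+\sqrt q\,G\one)=\tfrac12E\fbb(\bx+\sqrt q\,G\one).$$

\begin{lemma}[M\"uller (2001), Theorem 7]\label{mul}
Let $\bX\sim N_n(\bmu^x,\bS^x)$ and $\bY\sim N_n(\bmu^y,\bS^y)$.

(i) If $\bmu^x\le\bmu^y$ and $\bS^y-\bS^x$ is positive semidefinite, then $\bX\icx\bY$.

(ii) If $\bX\icx\bY$, then $\bmu^x\le\bmu^y$ and $\bS^y-\bS^x$ is copositive.
\end{lemma}

\subsection{Some background on the Mills ratio}

For a standard normal $Z$, put
$$r(w)=\frac{\varphi(w)}{\Phi(w)},\qquad \ell(w)=w+r(w)=E[w-Z\mid Z\le w].$$
Then $\ell(w)>\max(w,0)$, $r'=-r\ell$ and $\ell'=1-r\ell$. Sampford (1953) proved that $0<\ell'<1$ and that $r$, and hence $\ell$, is convex.

The function $r(t)+r(-t)=\varphi(t)/\{\Phi(t)\Phi(-t)\}$ is therefore even and convex. Its logarithmic derivative $r(-t)-\ell(t)$ is thus nonnegative for $t\ge0$. Since $r(-t)\ell(-t)<1$, we obtain
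\begin{equation}\label{mills}
\ell(t)\le t+\ell(-t)\quad(t\ge0),\qquad\qquad \ell(t)\ell(-t)\le1\quad(t\in\R).
\end{equation}
We also need the elementary inequality
\begin{equation}\label{log}
-\log h\ge \frac{2(1-h)}{1+h},\qquad 0<h\le1 .
\end{equation}

\subsection{An inequality along curves}

Let $p$ be a positive $C^1$ probability density on an open interval $J$, and write $Lu=(pu)'/p$.

\begin{lemma}\label{curve}
Let $\bx:J\to\R^n$ be a $C^2$ curve and let $\kappa>0$. Let $K$ and $b\ge0$ be locally Lipschitz functions, and let $v_2,\dots,v_n$ be functions such that, almost everywhere on $J$,
\begin{align}
(K+bx_1')^2&\le4\kappa b,\label{c1}\\
L\{b(x_1'-x_k')\}&\le v_k,\qquad k=2,\dots,n.\label{c2}
\end{align}
Assume that $LK$ and the $v_k$ are integrable with respect to $p$, and that $pK$ and $pb(x_1'-x_k')$ tend to $0$ at both ends of $J$. Then for every $f\in\mathcal F$,
$$\int_J\Big\{\kappa\fbb+(LK)\fb+\sum_{k\ge2}v_kf_k\Big\}\,p\,dw\ge0,$$
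where the derivatives of $f$ are evaluated at $\bx(w)$.
\end{lemma}

\begin{proof}
Put $Q=K\fb+\sum_kb(x_1'-x_k')f_k$, evaluated along the curve. By \eqref{c2} and $f_k\ge0$,
$$LQ\le(LK)\fb+\sum_{k\ge2}v_kf_k+(K+bx_1')\,\one^\top\bH_f\bx'-b\,\bx'^{\top}\bH_f\bx'.$$
Since $\bH_f$ is positive semidefinite, \eqref{c1} and the Cauchy--Schwarz inequality bound the sum of the last two terms by $\kappa\one^\top\bH_f\one=\kappa\fbb$. Multiply by $p$ and integrate over compact intervals exhausting $J$. The boundary terms $pQ$ tend to $0$.
\end{proof}

The work lies in finding a function $b$ that is large enough for \eqref{c1} and grows slowly enough for \eqref{c2}. The next two lemmas record the outcome. Let $\bZ\sim N_n(\mathbf 0,\mathbf I_n)$ with $n\ge2$, and put
$$\bV=\bZ-\overline Z\,\one,\qquad \overline Z=\frac1n\sum_iZ_i,\qquad M_n=E\max_iZ_i .$$

\begin{lemma}\label{gauss}
For every $f\in\mathcal F$,
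$$E[\bV^\top\nabla f(\bV)]\le M_n\,E\fb(\bV)+\Big(1-\frac1n\Big)E\fbb(\bV).$$
\end{lemma}

\begin{proof} This is proved in Appendix 1. \end{proof}

\begin{lemma}\label{half}
Let $t\in\R$ and $d_1,d_2>0$ satisfy $d_1\ell(-t)=d_2\ell(t)$. Let $W$ have the law of $Z-t$ given $Z>t$, so that $\bar w:=EW=\ell(-t)$. For $\beta\in\R$ and $\delta>0$ put
$$\bT(\beta,\delta)=\big(\beta(W-\bar w),\ \beta(W-\bar w)-\delta W\big).$$

(i) If $S\ge2d_1\beta$ and $S(d_1+d_2)\ge2d_1d_2\delta$, then for every $f\in\mathcal F$,
$$E\big[\tfrac12S\fbb+d_1(\bar w-W)\fb+(d_1+d_2)Wf_2\big]\ge0,$$
where the derivatives are evaluated at $\bT(\beta,\delta)$.

(ii) If $\tb:=\beta-d_1\ge2d_2$, $S\ge\beta^2-\tb^2$, $\td>0$ and $S\log(\delta/\td)\ge2d_1d_2$, then
$$\bT(\beta,\delta)\icx\bT(\tb,\td)+\sqrt S\,G\one .$$
\end{lemma}

\begin{proof} This is proved in Appendix 2. \end{proof}

\section{Main results}

We begin with the exchangeable case. Conditions (a) and (b) below are the necessary conditions of Lemma \ref{mul}(ii) for one coordinate and for the sum. The theorem says that one further test function, the maximum, is all that was missing. Negative correlations and singular laws are allowed.

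\begin{theorem}\label{thm1}
Let $n\ge2$. Let $\bX$ and $\bY$ be exchangeable normal vectors in $\R^n$ whose components have means $\mu_x,\mu_y$, variances $\sigma_x^2,\sigma_y^2$ and correlations $\rho_x,\rho_y\in[-\frac1{n-1},1]$. Then $\bX\icx\bY$ if and only if the following three conditions hold:

(a) $\mu_x\le\mu_y$;

(b) $\sigma_x\le\sigma_y$ and $\sigma_x^2\{1+(n-1)\rho_x\}\le\sigma_y^2\{1+(n-1)\rho_y\}$;

(c) $E\max_iX_i\le E\max_iY_i$, that is,
$$\mu_y-\mu_x\ge M_n\big(\sigma_x\sqrt{1-\rho_x}-\sigma_y\sqrt{1-\rho_y}\,\big).$$
\end{theorem}

\begin{proof}
Put $\kappa=1-1/n$, $\delta_x=\sigma_x\sqrt{1-\rho_x}$ and $\omega_x^2=\sigma_x^2\{1+(n-1)\rho_x\}/n$. Then
$$\bX\stackrel{d}{=}\delta_x\bV+(\mu_x+\omega_xG)\one,\qquad \sigma_x^2=\kappa\delta_x^2+\omega_x^2,\qquad E\max_iX_i=\mu_x+\delta_xM_n,$$
and likewise for $\bY$. Necessity follows from Lemma \ref{mul}(ii) and the fact that the maximum is increasing and convex.

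Assume (a)--(c). If $\delta_x\le\delta_y$, then $\bS^y-\bS^x$ is positive semidefinite, because $\omega_x\le\omega_y$, and Lemma \ref{mul}(i) applies. Let $\delta_x>\delta_y$. For $\delta_y\le\theta\le\delta_x$ put
$$\bV_\theta=\theta\bV+\Big\{(\delta_x-\theta)M_n+\sqrt{\kappa(\delta_x^2-\theta^2)}\,G\Big\}\one .$$
For $f\in\mathcal F$ and $\delta_y<\theta<\delta_x$,
$$\frac{d}{d\theta}Ef(\bV_\theta)=E\big[\bV^\top\nabla f(\bV_\theta)-M_n\fb(\bV_\theta)-\kappa\theta\fbb(\bV_\theta)\big].$$
Condition on $G$ and apply Lemma \ref{gauss} to $\bx\mapsto f(\theta\bx+c\one)$, where $c$ is the expression in braces. This shows that the derivative is nonpositive. Hence $\delta_x\bV=\bV_{\delta_x}\icx\bV_{\delta_y}$.

Add an independent $N(\mu_x,\omega_x^2)$ multiple of $\one$ to both sides. We obtain $\bX\icx\delta_y\bV+(\mu+\omega G)\one$, where
$$\mu=\mu_x+(\delta_x-\delta_y)M_n,\qquad \omega^2=\sigma_x^2-\kappa\delta_y^2 .$$
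By (c) we have $\mu\le\mu_y$, and by (b) we have $\omega^2\le\omega_y^2$. Lemma \ref{mul}(i) completes the proof.
\end{proof}

We turn to dimension two, with no symmetry assumption. For $\ba=(a_1,a_2)\ge\mathbf 0$ let
$$s_x(\ba)=\big(a_1^2\sigma^x_{11}-2a_1a_2\sigma^x_{12}+a_2^2\sigma^x_{22}\big)^{1/2}$$
be the standard deviation of $a_1X_1-a_2X_2$, and define $s_y$ in the same way. The following lemma locates the extremal test function.

\begin{lemma}\label{crit}
Let $N$ be $C^1$ and positively homogeneous of degree one on $[0,\infty)^2\setminus\{\mathbf 0\}$. Assume that $N(1,0)\le0$, $N(0,1)\le0$ and $N>0$ somewhere. For $m_1,m_2>0$ put
$$\Gamma=\sup_{\ba,t}\frac{N(\ba)\varphi(t)}{a_1m_1\Phi(-t)+a_2m_2\Phi(t)} .$$
Then $0<\Gamma<\infty$, and there are $a_1,a_2>0$ and $t\in\R$ such that the numbers $d_i=a_i\partial_iN(\ba)$ are positive and
\begin{equation}\label{foc}
\Gamma a_1m_1=d_1r(-t),\qquad\Gamma a_2m_2=d_2r(t),\qquad d_1\ell(-t)=d_2\ell(t).
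\end{equation}
Moreover, if $\bfm\in\R^2$ satisfies $N(\ba)\varphi(t)\le a_1m_1\Phi(-t)+a_2m_2\Phi(t)$ for all $\ba$ and $t$, then $m_1,m_2>0$ and $\Gamma\le1$.
\end{lemma}

\begin{proof}
We may restrict to $a_1+a_2=1$, where $N(\ba)\le C\min(a_1,a_2)$ for some constant $C$. The ratio is continuous, is at most $C\varphi(t)/\min(m_1,m_2)$, and is nonpositive when $a_1a_2=0$. So its supremum is finite and is attained at a point with $a_1,a_2>0$.

At that point the nonnegative function $\Gamma\{a_1m_1\Phi(-t)+a_2m_2\Phi(t)\}-N(\ba)\varphi(t)$ vanishes, and hence so does its gradient. The derivatives in $a_1$ and $a_2$ give the first two equations. Since $N(\ba)=d_1+d_2$ by Euler's identity, the derivative in $t$ gives
\begin{equation}\label{thr}
(d_1+d_2)t=d_1r(-t)-d_2r(t),
\end{equation}
which is the third equation. For the last assertion, fix $\ba$ with $N(\ba)>0$, divide by $\varphi(t)$ and let $t\to\pm\infty$.
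\end{proof}

\begin{theorem}\label{thm2}
Let $\bX\sim N_2(\bmu^x,\bS^x)$ and $\bY\sim N_2(\bmu^y,\bS^y)$ be nonsingular, and let $\bfm=\bmu^y-\bmu^x$. If $\sigma^y_{12}\le0$, the following are equivalent:

(1) $\bX\icx\bY$;

(2) $Ef(\bX)\le Ef(\bY)$ whenever $f$ is the maximum of two increasing affine functions;

(3) $\bS^y-\bS^x$ is copositive and, for all $\ba\ge\mathbf 0$ and $t\in\R$,
\begin{equation}\label{T}
\{s_x(\ba)-s_y(\ba)\}\varphi(t)\le a_1m_1\Phi(-t)+a_2m_2\Phi(t).
\end{equation}
The implications (1)$\Rightarrow$(2)$\Leftrightarrow$(3) hold for any $\sigma^y_{12}$. However, for every nonsingular $\bY$ with $\sigma^y_{12}>0$ there is a nonsingular normal $\bX$ with independent components that satisfies (2) and (3) but not (1).
\end{theorem}

\begin{proof}
Clearly (1) implies (2).

(2)$\Leftrightarrow$(3). Each statement implies $\bfm\ge\mathbf 0$; for (3), let $t\to\pm\infty$. Given $f$ as in (2), subtract the linear function whose gradient is the componentwise minimum of the two gradients. Up to a constant, what remains is either $(\ba^\top\bx-c)_+$ with $\ba\ge\mathbf 0$, or $\max(a_1x_1-c,a_2x_2)$ with $a_1,a_2>0$. By Lemma \ref{mul} in dimension one, the inequalities for the first kind of function amount to copositivity. For the second kind,
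$$E\max(a_1X_1-c,a_2X_2)=\max_{t\in\R}\big\{(a_1\mu^x_1-c)\Phi(-t)+a_2\mu^x_2\Phi(t)+s_x(\ba)\varphi(t)\big\}.$$
The maximizer is $t=(c-a_1\mu_1^x+a_2\mu_2^x)/s_x(\ba)$, and the same formula holds for $\bY$. Thus \eqref{T} implies these inequalities. Conversely, given $t$, choose $c$ so that $t$ is the maximizer for $\bY$. This yields \eqref{T} for $a_1,a_2>0$, and by continuity for all $\ba\ge\mathbf 0$.

(3)$\Rightarrow$(1) when $\sigma^y_{12}\le0$. By Lemma \ref{mul}(i) we may assume that $\bS^y-\bS^x$ is not positive semidefinite. As it is copositive, its quadratic form is then negative at a vector with entries of opposite signs. So Lemma \ref{crit} applies to $N=s_x-s_y$ and gives $\Gamma\le1$. It is enough to prove (1) with $\bfm$ lowered to $\Gamma\bfm$. We also take $\bmu^x=\mathbf 0$ and multiply the $i$th coordinates by $a_i$. Then \eqref{foc} holds with $\Gamma=a_1=a_2=1$.

Put $\beta_i=\partial_is_x(1,1)$ and $\tb_i=\partial_is_y(1,1)=\beta_i-d_i$. Put also $\delta=\beta_1+\beta_2=s_x(1,1)$ and $\td=\tb_1+\tb_2=s_y(1,1)>0$. Regression on the difference of the two coordinates gives
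\begin{equation}\label{rep}
\begin{aligned}
\bX&\stackrel d=(\beta_1Z,\,-\beta_2Z)+\omega G\one,\\
\bY&\stackrel d=\big(\tb_1Z+d_1r(-t),\,-\tb_2Z+d_2r(t)\big)+\tilde\omega G\one,
\end{aligned}
\end{equation}
for some $\omega,\tilde\omega\ge0$. Let $S=\tilde\omega^2-\omega^2$. The inequalities $\sigma^x_{ii}\le\sigma^y_{ii}$ read
$$S\ge\beta_i^2-\tb_i^2=d_i(\beta_i+\tb_i),\qquad i=1,2.$$
Divide by $d_i$ and add, noting that $d_1+d_2=\delta-\td$. This gives $S(\delta-\td)\ge d_1d_2(\delta+\td)$. Hence $S>0$ and, by \eqref{log}, $S\log(\delta/\td)\ge2d_1d_2$.

The hypothesis $\sigma^y_{12}\le0$ says that $\tb_1\tb_2\ge\tilde\omega^2$, and $\tilde\omega^2\ge S>0$. As $\td>0$, both $\tb_i$ are positive. From $\tb_1\tb_2\ge S\ge2d_i\tb_i$ we get $\tb_1\ge2d_2$ and $\tb_2\ge2d_1$.

Now condition on $Z>t$ in \eqref{rep}. By \eqref{thr}, the two vectors become
$$\mathbf c+\bT(\beta_1,\delta)+\omega G\one\qquad\text{and}\qquad\mathbf c+\bT(\tb_1,\td)+\tilde\omega G\one,$$
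with the same constant $\mathbf c=(\beta_1r(-t),\beta_1r(-t)-\delta t)$. They are ordered by Lemma \ref{half}(ii). Exchanging the coordinates and replacing $(Z,t)$ by $(-Z,-t)$ gives the same conclusion conditionally on $Z<t$. Mixing the two cases proves (1).

The case $\sigma^y_{12}>0$. We may assume that $\bY$ has unit variances and correlation $\rho\in(0,1)$. Take $\bS^x=\mathbf I_2$. Then $\bS^y-\bS^x$ is copositive and Lemma \ref{crit} applies to $N=s_x-s_y$. For each value of $m_1/m_2>0$, scale $\bfm$ so that $\Gamma=1$. Then (3) holds. Let $(\ba,t)$ be as in \eqref{foc}.

Suppose that $\rho\le a_1/a_2\le1/\rho$. Then $\rho(a_1^2+a_2^2)<2a_1a_2$, that is, $s_y^2<(1-\rho^2)s_x^2$. For $\{i,j\}=\{1,2\}$ we have $\partial_is_x>0$ and
$$(\partial_is_x)^2=1-a_j^2/s_x^2,\qquad(\partial_is_y)^2=1-(1-\rho^2)a_j^2/s_y^2 .$$
So $\partial_1N$ and $\partial_2N$ are positive on this compact set of directions. The third equation in \eqref{foc} then bounds $|t|$, and the first two bound $m_1/m_2$, in terms of $\rho$ alone.

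Choose $m_1/m_2$ beyond this bound. After exchanging the coordinates if necessary, we have $a_1<\rho a_2$. Translate and rescale as before. Then \eqref{rep} holds with $\tb_1<0<\beta_1$ and $\beta_1^2+\omega^2=\tb_1^2+\tilde\omega^2=:\sigma^2$. For $\theta>0$ and $\varepsilon\ge0$ consider the increasing convex function
$$F_\varepsilon(\bx)=\max(x_1+\varepsilon e^{\theta x_1},\ x_2+\delta t).$$
For both vectors in \eqref{rep}, the event $\{x_1>x_2+\delta t\}$ is $\{Z>t\}$. On this event their first coordinates have equal means, and on its complement their second coordinates do. Hence $EF_0(\bX)=EF_0(\bY)$.

If (1) held, differentiation at $\varepsilon=0$ would give $E[e^{\theta X_1};Z>t]\le E[e^{\theta Y_1};Z>t]$. Since $\tb_1<0$, this implies
$$e^{\theta^2\sigma^2/2}\,\Phi(\theta\beta_1-t)\le\exp\big\{\theta^2\tilde\omega^2/2+\theta\tb_1t+\theta d_1r(-t)\big\}.$$
This is false for large $\theta$, because $\tilde\omega<\sigma$ and $\beta_1>0$.
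\end{proof}

The infinitesimal form of \eqref{T} is exact for every correlation. It describes completely, in dimension two and for nonsingular $\bS$, when the right side of \eqref{id} is nonnegative on $\mathcal F$.

\begin{theorem}\label{thm3}
Let $\bX_u\sim N_2(\bmu(u),\bS(u))$ for $u$ in an open interval, where $\bmu$ and $\bS$ are $C^1$ and $\bS(u)$ is nonsingular. Let $s_u(\ba)$ be the standard deviation of $a_1X_{u,1}-a_2X_{u,2}$. The following are equivalent:

(1) $\bX_u\icx\bX_v$ whenever $u<v$;

(2) for every $u$, the matrix $\dot\bS(u)$ is copositive and, for all $\ba\ge\mathbf 0$ and $t\in\R$,
$$-\partial_us_u(\ba)\,\varphi(t)\le a_1\dot\mu_1(u)\Phi(-t)+a_2\dot\mu_2(u)\Phi(t).$$
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2). Use (1)$\Rightarrow$(3) of Theorem \ref{thm2}, divide by $v-u$ and let $v\downarrow u$.

(2)$\Rightarrow$(1). Fix $u$ and $f\in\mathcal F$. We show that \eqref{id} is nonnegative. Since (2) gives $\dot\bmu\ge\mathbf 0$, this is clear if $\dot\bS$ is positive semidefinite. Otherwise Lemma \ref{crit} applies to $N=-\partial_us_u$ and $\bfm=\dot\bmu$. After a fixed rescaling of the coordinates we have $\ba=(1,1)$, $\dot\mu_1\ge d_1r(-t)$ and $\dot\mu_2\ge d_2r(t)$.

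As in \eqref{rep}, write $\bX_u\stackrel d=\bmu+(\beta_1Z,-\beta_2Z)+\omega G\one$. Here $\beta_i$ and $\omega^2$ are $C^1$ functions of $u$, and $\dot\beta_i=-d_i$. Put $S=d\omega^2/du$ and $\delta=\beta_1+\beta_2>0$. From $\dot\sigma_{ii}\ge0$ we get $S\ge2d_i\beta_i$, and hence $S(d_1+d_2)\ge2d_1d_2\delta$. As $f$ is increasing,
$$\frac d{du}Ef(\bX_u)\ge E\big[\tfrac12S\fbb+d_1\{r(-t)-Z\}f_1+d_2\{r(t)+Z\}f_2\big].$$
On $\{Z>t\}$ put $W=Z-t$. By the last equation in \eqref{foc}, the integrand equals
$$\tfrac12S\fbb+d_1(\bar w-W)\fb+(d_1+d_2)Wf_2 .$$
Given $G$, it is evaluated at a translate of $\bT(\beta_1,\delta)$. Its conditional expectation is nonnegative by Lemma \ref{half}(i). The event $\{Z<t\}$ is treated symmetrically.
\end{proof}

\section{Applications and examples}

\subsection{A Slepian-type inequality with the best shift}

With fixed marginals, raising correlations increases the expectation of every supermodular function, but it decreases that of the maximum. Theorem \ref{thm1} shows that in the exchangeable case the shift which compensates the maximum compensates every increasing convex function.

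\begin{corollary}\label{cor}
Let $\bX,\bY$ be centred exchangeable normal vectors in $\R^n$, $n\ge2$, with unit variances and correlations $\rho_x<\rho_y$. Put $c_n=M_n(\sqrt{1-\rho_x}-\sqrt{1-\rho_y})$.

(i) $Ef(\bX)\le Ef(\bY+c\one)$ holds for all increasing convex $f$ if and only if $c\ge c_n$.

(ii) $EU(\bX+c\one)\ge EU(\bY)$ holds for all increasing concave utility functions $U$ if and only if $c\ge c_n$.

(iii) There is a coupling of $\bX$ and $\bY$ with $E[\bY\mid\bX]+c_n\one\ge\bX$. If $\bX$ is nonsingular, no such coupling is jointly normal.
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{thm1}, and (ii) follows by reflection. The coupling exists by the theorem of Strassen (1965), according to which the increasing convex order is equivalent to the existence of a submartingale coupling. In a jointly normal coupling, $E[\bY\mid\bX]-\bX$ would be an affine function of $\bX$ that is bounded below, and hence constant. Then $\bS^y-\bS^x$ would be positive semidefinite, which it is not.
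\end{proof}

Since $M_n\to\infty$, Theorem \ref{thm1} also shows that M\"uller's sufficient condition becomes necessary for infinite sequences. The initial segments of two infinite exchangeable normal sequences are ordered for every length if and only if $\mu_x\le\mu_y$ and all the covariance differences are positive semidefinite.

\subsection{Examples}

{\bf Example 4.1} (Domination by independent components) Let $\bY\sim N_2(\bfm,\mathbf I_2)$, and let $\bX$ be centred normal with unit variances and correlation $-\rho$, where $0<\rho<1$. By Theorem \ref{thm2}, $\bX\icx\bY$ if and only if
$$\Big(\sqrt{1+2\rho a+a^2}-\sqrt{1+a^2}\Big)\varphi(t)\le m_1\Phi(-t)+am_2\Phi(t)\qquad\text{for all }a>0,\ t\in\R.$$
For $m_1=m_2$, Theorem \ref{thm1} reduces this to $m_1\ge(\sqrt{1+\rho}-1)/\sqrt\pi$.

\medskip
{\bf Example 4.2} (Dependence on the generator) Unlike the criteria for the convex and supermodular orders, ours do not carry over to all elliptical families. Let $\bX,\bY$ be as in Corollary \ref{cor} with $n=2$. Let $R=(\nu/\chi^2_\nu)^{1/2}$, $\nu>1$, be independent of them, so that $R\bX$ and $\bfm+R\bY$ are Student vectors. Since $u^\nu P(R>u)$ is bounded and tends to a constant $C>0$, dominated convergence gives
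$$u^\nu P(\max_iRX_i>u)\to C\,E(\max_iX_i)_+^\nu .$$
The corresponding limit for $\bfm+R\bY$ is $C\,E(\max_iY_i)_+^\nu$. This is strictly smaller, because the bivariate normal distribution function is strictly increasing in the correlation. The test function $(\max_ix_i-u)_+$ with $u$ large shows that $R\bX\icx\bfm+R\bY$ holds for no $\bfm$.

\section*{Appendix 1. Proof of Lemma \ref{gauss}}

{\bf Step 1: two functions attached to the maximum.} Let $p=n\varphi\Phi^{n-1}=nr\Phi^n$ be the density of $\max_iZ_i$, so that $Lu=u'+(nr-\ell)u$. Define
$$\tau(w)=\frac1{p(w)}\int_{-\infty}^w(M_n-s)p(s)\,ds,\qquad B(w)=\frac{1}{\ell(w)\Phi(w)^n}\int_{-\infty}^w\Phi(s)^n\,ds .$$
Thus $\tau$ is the Stein kernel of the maximum (Stein (1986)), and $L\tau=M_n-w$. We claim that
\begin{equation}\tag{A.1}\label{A1}
0<B\le1,\qquad \ell(B'+nrB)=1-\ell'B,\qquad 0\le\tau\le B(1-\log B).
\end{equation}
The first assertion follows from $\{\Phi(s)/\Phi(w)\}^n\le\Phi(s)/\Phi(w)$ for $s\le w$, together with $\int_{-\infty}^w\Phi=\ell(w)\Phi(w)$. The second restates $(\ell B\Phi^n)'=\Phi^n$. For the third, observe that
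$$\Big(\frac{\Phi^n}{\ell+nr}\Big)'=\Phi^n\,\frac{n^2r^2+2nr\ell-\ell'}{(\ell+nr)^2}\le\Phi^n .$$
Integrating from $-\infty$ gives $\ell B\ge1/(\ell+nr)$. Therefore
$$(\log B)'=\frac1{\ell B}-nr-\frac{\ell'}\ell\le\ell=-(\log r)',$$
so $rB$ is decreasing. Integration by parts gives $nr\tau=M_n-w+\ell B$. This function vanishes at $+\infty$ and has derivative $-nr\ell B=nr'B$. Since $B(s)\le\min\{1,B(w)r(w)/r(s)\}$ for $s\ge w$, we conclude that
$$0\le\tau(w)=\int_w^\infty B(s)\frac{-r'(s)}{r(w)}\,ds\le\int_0^1\min\Big\{1,\frac{B(w)}u\Big\}du=B(w)\{1-\log B(w)\}.$$

{\bf Step 2: the curves.} Put $\kappa=1-1/n$. Since $\overline Z$ is centred and independent of $\bV$, we must prove that
\begin{equation}\tag{A.2}\label{A2}
E\big[\kappa\fbb(\bV)+M_n\fb(\bV)-\bZ^\top\nabla f(\bV)\big]\ge0 .
\end{equation}
Condition on the index of the largest $Z_i$, and relabel so that this index is $1$. Then $Z_1$ has density $p$, and the variables $\Phi(Z_k)/\Phi(Z_1)$, $k\ge2$, are independent, uniform on $(0,1)$ and independent of $Z_1$. This is the usual conditional quantile construction; see, e.g., M\"uller and Scarsini (2001).

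Condition also on the values $u_k$ of these variables, and relabel so that $u_2$ is the largest. Then $\bZ=\mathbf z(Z_1)$ and $\bV=\bx(Z_1)$, where
$$z_1(w)=w,\qquad z_k(w)=\Phi^{-1}(u_k\Phi(w)),\qquad\bx=\mathbf z-\overline z\,\one .$$
For $k\ge2$ put
$$v_k=w-z_k,\qquad h_k=z_k'=\frac{r(w)}{r(z_k)}\in(0,1),\qquad y_k=1-h_k=x_1'-x_k' .$$
Then $v_2\le v_k$, $y_2\le y_k$ and $0\le x_1'=\frac1n\sum_{k\ge2}y_k\le\kappa-h_2/n$. The integrand in \eqref{A2} equals $\kappa\fbb+(L\tau)\fb+\sum_{k\ge2}v_kf_k$. We apply Lemma \ref{curve} with
$$K=\tau,\qquad b=gB,\qquad g=\frac n{n-1+h_2}.$$
The boundary conditions hold because $p\tau$ vanishes at $\pm\infty$ and $b\le2$. The $v_k$ are integrable for almost all $(u_k)$, by Fubini's theorem. It remains to check \eqref{c1} and \eqref{c2}.

{\bf Step 3: condition \eqref{c1}.} Let $\gamma=\kappa g\in[\frac12,1]$. Then $g(\kappa-h_2/n)=2\gamma-1$, so \eqref{A1} gives
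$$0\le\tau+bx_1'\le B(2\gamma-\log B)\le2\sqrt B\,e^{\gamma-1}\le2\sqrt{\gamma B}=2\sqrt{\kappa b}.$$
Here we used $\max_{s>0}s(\gamma-\log s)=e^{\gamma-1}$. We also used $2(\gamma-1)\le\log\gamma$, which holds on $[\frac12,1]$ by concavity, since it holds at both endpoints.

{\bf Step 4: condition \eqref{c2}.} Below, $\ell$ and $\ell'$ are evaluated at $w$ unless another argument is shown. From $r'=-r\ell$ and the convexity of $\ell$,
$$y_k'=h_k\{\ell-h_k\ell(z_k)\}\le h_ky_k\ell+h_k^2\ell'v_k .$$
Together with \eqref{A1}, this gives
$$L(By_k)\le\frac{y_k}{\ell}(1-\ell'B)-\ell By_k^2+\ell'Bh_k^2v_k .$$
Since $gh_2\le1$, we also have $g'=g^2y_2'/n\le gy_k\ell+\ell'v_k$. Hence
$$L(by_k)=gL(By_k)+g'By_k\le\frac{gy_k}\ell(1-\ell'B)+\ell'Bv_k(gh_k^2+y_k).$$
Now $gh_k\le gh_2\le1$, so $gh_k^2+y_k\le1$. Also $g\le2/(1+h_k)$, so by \eqref{log},
$$gy_k\le-\log h_k=\int_{z_k}^w\ell(s)\,ds\le\ell v_k .$$
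As $0\le\ell'B\le1$, it follows that $L(by_k)\le v_k$. \hfill$\Box$

\section*{Appendix 2. Proof of Lemma \ref{half}}

Here $J=(0,\infty)$, $p(w)=\varphi(t+w)/\Phi(-t)$ and $Lu=u'-(t+w)u$. Put
$$y(w)=\frac{r(-t)}{r(-t-w)},\qquad\tau=1-y,\qquad\epsilon(w)=\ell(-t-w).$$
Then $\tau(0)=0$ and $\max(0,-t-w)<\epsilon\le\bar w$. Differentiation gives
\begin{equation}\tag{A.3}\label{A3}
\tau'=y\epsilon,\qquad\tau''=y\{(t+w)\epsilon-1\},\qquad L\tau=\bar w-w,\qquad-\log y\le\bar ww .
\end{equation}
In particular $\tau\le\bar ww$ and $1-\sqrt y\le\bar ww/2$. By \eqref{mills},
\begin{equation}\tag{A.4}\label{A4}
d_1^2\bar w^2=d_1d_2\,\ell(t)\ell(-t)\le d_1d_2 .
\end{equation}
In both parts of the lemma $S>0$. We use Lemma \ref{curve} with $\kappa=S/2$ and $b=\zeta^2/(2S)$ for a function $\zeta\ge0$, so that \eqref{c1} reads
\begin{equation}\tag{A.5}\label{A5}
\Big|K+\frac{x_1'\zeta^2}{2S}\Big|\le\zeta .
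\end{equation}
Our functions $K$ and $\zeta$ will be bounded and will vanish at $0$, and $x_1'-x_2'$ will be constant. So the boundary conditions hold.

{\bf Step 1: straight lines.} Let $K=k\tau$ and $x_1'=\alpha$, where $k>0$ and $\alpha\in\R$ are constants with $2k\alpha\le S$. Put
$$q=\sqrt{1-2k\alpha\tau/S}\ \ge\sqrt y,\qquad\psi=\frac\tau{1+q}\le1-\sqrt y,\qquad\zeta=2k\psi .$$
Then \eqref{A5} holds with equality, and $\psi'=\tau'/(2q)$. Therefore
$$L(\psi^2)=\psi\{y\epsilon/q-(t+w)\psi\}\le\psi\{\epsilon\sqrt y+\epsilon(1-\sqrt y)\}\le\bar w^2w/2,$$
that is,
\begin{equation}\tag{A.6}\label{A6}
L(\zeta^2)\le2k^2\bar w^2w .
\end{equation}
Take $k=d_1$ and $\alpha=\beta$. By \eqref{A4} and \eqref{A6}, $L(b\delta)\le\delta d_1d_2w/S\le(d_1+d_2)w$. Lemma \ref{curve} now gives part (i).

{\bf Step 2: an interpolation for part (ii).} Put $c=\log(\delta/\td)$. For $0\le\lambda\le1$ let
$$\delta_\lambda=\delta e^{-c\lambda},\qquad\alpha=\sqrt{(1-\lambda)\beta^2+\lambda\tb^2},\qquad k=-\frac{d\alpha}{d\lambda}=\frac{d_1(\beta+\tb)}{2\alpha}.$$
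Since $2d_2\le\tb\le\alpha\le\beta$, we have
\begin{equation}\tag{A.7}\label{A7}
2k\alpha\le S,\qquad\frac{d_1}2\le k\le d_1\Big(1+\frac{d_1}{4d_2}\Big).
\end{equation}
We shall choose functions $P_\lambda$ on $J$ with $P_0=\beta\tau$ and $P_1=\tb\tau$. Consider the curves
$$\bx_\lambda(w)=\big(-LP_\lambda(w),\ -LP_\lambda(w)-\delta_\lambda w\big).$$
Then $\bx_0(W)=\bT(\beta,\delta)$ and $\bx_1(W)=\bT(\tb,\td)$. With $K=-\partial_\lambda P_\lambda$ and $f\in\mathcal F$,
$$\frac d{d\lambda}Ef\big(\bx_\lambda(W)+\sqrt{\lambda S}\,G\one\big)=E\big[\tfrac12S\fbb+(LK)\fb+c\delta_\lambda Wf_2\big].$$
Recall that $Sc\ge2d_1d_2$. By Lemma \ref{curve}, applied conditionally on $G$, this derivative is nonnegative once we find $\zeta$ satisfying \eqref{A5} and
\begin{equation}\tag{A.8}\label{A8}
L(\zeta^2)\le4d_1d_2w .
\end{equation}

If $t\le0$, then $d_1/d_2=\ell(t)/\ell(-t)\le1$, so $k\le5d_1/4$. Take $P_\lambda=\alpha\tau$ and $\zeta$ as in Step 1. By \eqref{A4} and \eqref{A6}, $L(\zeta^2)\le\frac{25}8d_1d_2w$, which proves \eqref{A8}.

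{\bf Step 3: the case $t>0$.} Now $k$ may be much larger than $d_1$, and we bend the curves. Let $\beta_\lambda=\beta-\lambda d_1\in(0,\alpha]$ and
$$P_\lambda=\beta_\lambda\tau+(\alpha-\beta_\lambda)\tau^2,\qquad\text{so that}\qquad K=d_1\tau(1-\tau)+k\tau^2 .$$
By \eqref{A7}, $0\le K\le k(2\tau-\tau^2)\le k$. By \eqref{A3},
$$-\{L(\tau^2)\}'=1-y^2-2y^2\epsilon^2 .$$
This lies in $[-2,1]$, because $\epsilon\le\ell(0)<1$. Hence the first coordinate $x_1$ of $\bx_\lambda$ satisfies $-2\alpha\le x_1'\le\alpha$, and so
$$-\frac{\zeta^2}{2k}\le K+\frac{x_1'\zeta^2}{2S}\le K+\frac{\zeta^2}{4k}.$$
It follows that \eqref{A5} holds whenever $\zeta_-\le\zeta\le2k$, where
$$\zeta_-=2k\big(1-\sqrt{1-K/k}\,\big)=\frac{2K}{1+\sqrt{1-K/k}}$$
is the smaller root of $K+\zeta^2/(4k)=\zeta$. We claim that
$$\zeta_-\le\zeta_0:=\tfrac14\sqrt{d_1d_2}\;w(5+tw).$$

Suppose first that $k<d_1$, and put $\theta=d_1/k-1\in(0,1]$. Then $1-K/k=y(1-\theta+\theta y)\ge y^{1+\theta}$. Hence $\zeta_-\le-k(1+\theta)\log y\le d_1\bar ww$.

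Suppose next that $k\ge d_1$. Then $K/k\le\tau$, and \eqref{A7} gives
$$\zeta_-\le2(1-\sqrt y)\{d_1+(k-d_1)\tau\}\le d_1\bar ww\Big(1+\frac{\tau d_1}{4d_2}\Big).$$
By \eqref{mills}, $d_1/d_2=\ell(t)/\bar w\le1+t/\bar w$. Since $\tau\le\min(1,\bar ww)$, this yields $\tau d_1/d_2\le1+tw$. In both cases the claim follows from \eqref{A4}.

Finally take $\zeta=\min(\zeta_0,2k)$, which is locally Lipschitz and satisfies \eqref{A5}. Where $\zeta$ is constant, $L(\zeta^2)\le0$ because $t+w>0$. Elsewhere, with $s=tw\ge0$,
$$L(\zeta_0^2)\le(\zeta_0^2)'-t\zeta_0^2=\frac{d_1d_2w}{16}\,(50+5s-6s^2-s^3)\le4d_1d_2w .$$
This proves \eqref{A8}, and with it part (ii). \hfill$\Box$

\end{document}
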